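# CQE in Description Logics When Safe Instances Serve as Cover Stories

Claude

*Autonomous unpublished manuscript*

**Abstract.** In controlled query evaluation (CQE), an indistinguishability-based (IB) censor answers on every ABox as it does on some ABox without secrets. We ask whether an *optimal* IB censor must answer in full on ABoxes without secrets, and show that it need not. Hence the published correspondence between optimal IB censors and optimal ground-atom censors fails. We characterize when it holds in $\textit{DL-Lite}_{\mathcal R}$, and then study the queries that all optimal IB censors disclose. For any $\textit{DL-Lite}_{\mathcal R}$ TBox, if the data contain a safe, scattered copy of a policy violation that involves a role, these queries all follow from that copy and that violation. For trivial TBoxes and constant-free policies we determine them exactly. The resulting entailment problem is first-order rewritable, whereas its ground-atom counterpart is coNP-complete. Two concept inclusions suffice to take it out of $\mathrm{AC}^0$. Its exact complexity for arbitrary TBoxes is left open.

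## 1 Introduction

Controlled query evaluation protects a knowledge base by placing a *censor* between the data and its users [Sicherman et al., 1983; Bonatti et al., 1995]. What must stay confidential is stated in a *policy*. In the example of Cima et al. [2020], a company conceals that some supplier works on two given projects:
$$\forall x.\ \mathsf{ProjA}(x)\wedge \mathsf{ProjB}(x)\rightarrow\bot .$$
Call an instance *safe* if it complies with the policy. An IB censor gives every instance the same answers as some safe instance. It is *optimal* if no other IB censor discloses at least as much on every instance, and more on some.

Cima et al. [2020] introduced optimal IB censors for Description Logic (DL) ontologies. Their Theorem 2 identifies them with the optimal confidentiality-preserving (CP) censors over ground atoms of Lembo et al. [2019], that is, with choices of a *repair* of each ABox. They conclude that entailment under all optimal IB censors (*IB-entailment*) is coNP-complete in data complexity for $\textit{DL-Lite}_{\mathcal R}$. They also identify its best IB approximation with the IAR semantics of Lembo et al. [2015]. Later work studies indistinguishability for richer settings [Cima et al., 2024; Cima et al., 2025].

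The definition leaves open a basic question: *if an instance has nothing to hide, must an optimal censor answer it in full?* Consider the safe instance $\{\mathsf{ProjA}(d),\mathsf{ProjB}(a)\}$. By withholding the name $d$, a censor can use it as a cover story for $\{\mathsf{ProjA}(a),\mathsf{ProjB}(a)\}$. On the latter it can then disclose $\mathsf{ProjB}(a)\wedge\exists x.\mathsf{ProjA}(x)$, which no repair entails. One instance loses and the other gains, and optimality does not forbid such a trade.

Parts of this phenomenon are familiar. Refusal-based censors withhold harmless answers so that refusals reveal nothing [Sicherman et al., 1983; Biskup and Bonatti, 2001], and Studer [2020] shows that truthful dynamic censors cannot combine secrecy, minimal distortion and deniability. Bonatti and Sauro [2013] and Bonatti [2022] explain why indistinguishability is needed. Closest to our example are the view censors of Cuenca Grau et al. [2015], which return the answers common to the data and to an anonymized dataset. There, however, the anonymized dataset is not itself an input to the same censor. To our knowledge, the effect of this coupling on optimal IB censors has not been studied.

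We first show that the correspondence with repairs is false, and characterize when it holds (Section 3). We then prove that optimality guarantees very little in $\textit{DL-Lite}_{\mathcal R}$. Suppose a violation involving a role can be scattered into a safe set $M$ of assertions. Then, for any finite family of unsafe ABoxes containing $M$, one optimal censor answers all of them as if they were just $M$ (Section 4).

Our main result is an exact description of IB-entailment for trivial TBoxes and constant-free policies, covering all ABoxes and all Boolean conjunctive queries (Section 5). The problem is first-order rewritable and coincides with its best IB approximation. In the same setting, entailment under all repairs is coNP-complete, already for the policy above [Bienvenu, 2012]. Finally, with two concept inclusions, IB-entailment can compare cardinalities and is no longer in $\mathrm{AC}^0$ (Section 6).

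## 2 Preliminaries

We fix a $\textit{DL-Lite}_{\mathcal R}$ TBox $\mathcal T$ [Calvanese et al., 2007] and a countably infinite set of constants. An *ABox* is a finite, possibly empty, set of ground atoms that is consistent with $\mathcal T$. It uses some, not necessarily all, of the predicates of $\mathcal T$. A *policy* $\mathcal P$ is a finite set of denials $\delta=\forall\vec x.\phi(\vec x)\rightarrow\bot$, with $\mathcal T\cup\mathcal P$ consistent. The *body* of $\delta$ is the Boolean conjunctive query (BCQ) $b_\delta=\exists\vec x.\phi(\vec x)$.

Entailment $\models$ is always relative to $\mathcal T$. We write $\mathrm{Th}(A)$ for the set of BCQs entailed by $A$, and $\mathrm{cl}(A)$ for the finite set of ground atoms entailed by $A$. Note that $\mathrm{Th}(\emptyset)=\emptyset$. A set of atoms used as a query stands for its conjunction, and conjoined BCQs share no variables.

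We use two standard facts. First, $A\models q$ iff $q$ has a match in the canonical model of $A$. This model extends $\mathrm{cl}(A)$ by attaching a loop-free tree of anonymous elements to each constant. It links two constants, or a constant to itself, only if a role atom of $A$ does. Second, a set of atoms that maps homomorphically to an ABox is consistent with $\mathcal T$, even if the map moves constants.

An ABox or BCQ is *safe* if it is consistent with $\mathcal T\cup\mathcal P$. For an ABox, this means that it entails no $b_\delta$. *Freezing* a BCQ replaces its variables by distinct fresh constants. This preserves safety, as well as entailment and non-entailment of BCQs that do not mention the new constants.

**Definition 1** [Cima et al., 2020]. An *IB censor* is a function $c$ that assigns to each ABox $A$ a set $c(A)\subseteq\mathrm{Th}(A)$, such that $c(A)=c(S)$ for some safe ABox $S$. We write $c\le c'$ if $c(A)\subseteq c'(A)$ for all $A$. The maximal IB censors are called *optimal*. A BCQ $q$ is *IB-entailed* on $A$ if $q\in c(A)$ for every optimal $c$.

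We call any safe $S$ with $c(S)=c(A)$ a *cover* of $A$. The *class* of $A$ consists of the ABoxes with value $c(A)$. A censor is *transparent* if $c(S)=\mathrm{Th}(S)$ for all safe $S$.

A *repair* of $A$ is a maximal safe subset of $\mathrm{cl}(A)$. The optimal CP censors over ground atoms are the functions $r$ that choose a repair of each ABox. We call $A\mapsto\mathrm{Th}(r(A))$ a *repair censor*. It is a transparent IB censor, since $r(A)$ covers $A$.

## 3 Optimal IB censors vs. repair censors

We begin with two consequences of optimality.

**Lemma 1.** *Let $c$ be an optimal IB censor and $A$ an ABox.*

1. *$c(A)$ is the intersection of the sets $\mathrm{Th}(B)$ for $B$ in the class of $A$. Hence it is closed under conjunction and entailment, and contains only safe BCQs.*
2. *Suppose that $A$ has a cover other than itself. If $A$ is safe, then $c(A)=\mathrm{Th}(A)$. Moreover, $c(A)\subseteq c(A')\subseteq\mathrm{Th}(A)$ implies $c(A)=c(A')$.*

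*Proof.* For (1), replacing the value of each class by this intersection yields an IB censor above $c$. For (2), so does changing the value at $A$ alone to $\mathrm{Th}(A)$, respectively $c(A')$, because the rest of the class keeps its other cover. ∎

To make an optimal censor answer an ABox from a cover of our choice, we must keep all better covers busy. The next definition does this.

**Definition 2.** A *lock* is a finite set $X$ of safe ABoxes together with, for each $S\in X$, an unsafe ABox $B_S$ (its *guard*) and a BCQ $p_S$, such that:

- (L1) $S\models p_S$ and $B_S\models p_S$;
- (L2) every safe subset of $\mathrm{cl}(B_S)$ that entails $p_S$ belongs to $X$;
- (L3) for $S\neq S'$, either $B_S\not\models p_{S'}$ or $B_{S'}\not\models p_S$.

**Lemma 2.** *Let $X$ be a lock, possibly empty. Let $S_0\notin X$ be a safe ABox, $\mathfrak B$ a finite set of unsafe ABoxes, and $v$ a BCQ entailed by $S_0$ and by every member of $\mathfrak B$. Suppose that no guard entails $v$, and that for each $B\in\mathfrak B$, every safe subset of $\mathrm{cl}(B)$ that entails $v$ belongs to $X\cup\{S_0\}$. Then some optimal IB censor $c$ satisfies $v\in c(S_0)=c(B)$ for all $B\in\mathfrak B$.*

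*Proof.* The guards are pairwise distinct by (L1) and (L3), and none is in $\mathfrak B$. Define $c_0$ as follows:

- $c_0(S)=c_0(B_S)=\{p_S\}$ for $S\in X$;
- $c_0(S_0)=c_0(B)=\{v\}$ for $B\in\mathfrak B$;
- $c_0(S)=\mathrm{Th}(S)$ for every other safe $S$, and $c_0(B)=\emptyset$ for every other unsafe $B$.

This is an IB censor, the empty ABox being a cover in the last case.

Let $c\ge c_0$ be an IB censor and let $S$ cover $A$ under $c$. If $S\notin X\cup\{S_0\}$, then $\mathrm{Th}(S)=c(S)=c(A)\subseteq\mathrm{Th}(A)$. Thus:

(∗) every cover of $A$ belongs to $X\cup\{S_0\}$ or is a subset of $\mathrm{cl}(A)$.

So each $A$ has finitely many possible covers. In a nonempty chain of IB censors above $c_0$, one of them covers $A$ cofinally often, and therefore covers $A$ under the pointwise union of the chain. By Zorn's lemma, there is an optimal $c\ge c_0$.

A cover of a guard $B_S$ entails $p_S$. It is not $S_0$, because $v\in c(S_0)$ and $B_S\not\models v$. By (∗) and (L2), it belongs to $X$. By (L3), the $|X|$ guards have pairwise different values, and hence different covers. So *every* member of $X$ covers a guard, and its value does not contain $v$.

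Finally, a cover of $B\in\mathfrak B$ has $v$ in its value, so it is not in $X$. By (∗) and the hypothesis, it is $S_0$. ∎

**Example 1.** Take the policy of the introduction and $\mathcal T=\{\mathsf{ProjA}\sqsubseteq\mathsf{Supplier},\ \mathsf{ProjB}\sqsubseteq\mathsf{Supplier}\}$. Let
$$B=\{\mathsf{ProjA}(a),\mathsf{ProjB}(a)\},\qquad S_0=\{\mathsf{ProjA}(d),\mathsf{ProjB}(a)\},$$
and $v=\mathsf{ProjB}(a)\wedge\exists x.\mathsf{ProjA}(x)$. No safe subset of $\mathrm{cl}(B)$ entails $v$. Lemma 2, with $X=\emptyset$, gives an optimal $c$ with $v\in c(B)=c(S_0)$. This is not a repair censor. Moreover, $\mathsf{ProjA}(d)$ is not IB-entailed on the safe ABox $S_0$, although it is entailed under the IAR semantics. ∎

The example contradicts Theorems 2 and 6 in the extended version of Cima et al. [2020]. The gap is in their Claim 1(i), which asserts that optimal censors are transparent. Its proof raises the value of the entire class of a safe ABox to the theory of that ABox, but the other members of the class need not entail this theory. The correct relationship is as follows.

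**Theorem 1.** *Let $\mathcal T$ be a $\textit{DL-Lite}_{\mathcal R}$ TBox and $\mathcal P$ a policy.*

1. *The transparent optimal IB censors are exactly the repair censors.*
2. *Every safe BCQ entailed by $A$ belongs to $c(A)$ for some optimal IB censor $c$.*
3. *All optimal IB censors are repair censors iff every safe BCQ entailed by an ABox is entailed by one of its repairs.*

*Proof.* (1) If $c$ is transparent, each $c(A)$ is the theory of a safe subset of $\mathrm{cl}(A)$, so $c$ is below a repair censor. If $c$ is also optimal, the two are equal. Conversely, an IB censor above a repair censor is transparent, and so is below a second repair censor. By maximality of repairs, all three coincide.

(2) If a repair of $A$ entails the BCQ $p$, use a repair censor. Otherwise $A$ is unsafe. Apply Lemma 2 with $X=\emptyset$, $\mathfrak B=\{A\}$, $v=p$, and $S_0$ obtained by freezing $p$.

(3) The condition is necessary by (2). Assume it holds, and let $c$ be optimal. Suppose each of the finitely many repairs of $A$ fails to entail some member of $c(A)$. By Lemma 1, the conjunction of these members is safe, which violates the condition. So $c$ is below a repair censor, and equals it. ∎

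Thus, adding transparency to Definition 1 restores the correspondence. Without it, the correspondence is exceptional: for trivial TBoxes and constant-free policies, it holds only if the policy needs no joins (Corollary 2).

## 4 How little an optimal IB censor can disclose

We now build locks of arbitrary size from alternating paths, a standard source of chains in the homomorphism order [Hell and Nešetřil, 2004]. For a role $R$, constants $s\ne t$ and $k\ge0$, the *zigzag* $z_k(R,s,t)$ is the BCQ
$$\exists x_1\dots x_{4k}.\ R(x_0,x_1)\wedge R(x_2,x_1)\wedge R(x_2,x_3)\wedge\dots\wedge R(x_{4k},x_{4k+1}),$$
where $x_0=s$ and $x_{4k+1}=t$. Every atom leads from an even index to an adjacent odd index. So $z_0(R,s,t)$ is $R(s,t)$, and it entails every $z_k(R,s,t)$.

Let $V$ be an ABox containing $R(u,w)$, possibly with $u=w$, in which $s$ and $t$ do not occur. For $k\ge1$, to *thread* $z_k(R,s,t)$ through $R(u,w)$ is to add its atoms to $V$, with $u$ for $x_{2k}$, $w$ for $x_{2k+1}$, and fresh constants for the other variables. This attaches two paths of length $2k$, one from $s$ to $u$ and one from $w$ to $t$.

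**Lemma 3.** *Let $B$ arise from an ABox $V$ by threading zigzags through some of its role atoms, where different zigzags add different constants. Then $B$ is an ABox. If $z_k(R,s,t)$ was threaded through $R(u,w)$, then $B$ entails no $z_j(R,s,t)$ with $j<k$, and every subset of $\mathrm{cl}(B)$ that entails $z_k(R,s,t)$ entails $R(u,w)$.*

*Proof.* Sending the even positions of each zigzag to its $u$, and the odd ones to its $w$, maps $B$ to $V$. So $B$ is consistent with $\mathcal T$.

A match of $z_j(R,s,t)$ in the canonical model of a subset of $\mathrm{cl}(B)$ is a walk of length $4j+1$ from $s$ to $t$. Let $i$ be the first position at which it visits $u$, and $i'$ the last at which it visits $w$. Both exist, and $i\le i'$.

Up to position $i$, the walk stays in a tree in which $s$ and $u$ are at distance $2k$. So $i$ is even and $i\ge 2k$. Symmetrically, $i'$ is odd and $i'\le 4j+1-2k$. Hence $2k<4j+1-2k$, that is, $j\ge k$. If $j=k$, then $i=2k$ and $i'=2k+1$, so the model contains $R(u,w)$. ∎

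**Definition 3.** Let $V$ be an unsafe ABox with at least one role atom. A *scattering* of $V$ is obtained by replacing each role atom $R(u,w)$ by an atom $R(s,t)$, where all the new arguments are distinct constants not occurring in $V$.

**Theorem 2.** *Let $\mathcal T$ be a $\textit{DL-Lite}_{\mathcal R}$ TBox, $\mathcal P$ a policy, and $M$ a safe scattering of an unsafe ABox $V$ with at least one role atom.*

1. *For every finite set $\mathfrak B$ of unsafe ABoxes that entail $M$, some optimal IB censor $c$ satisfies $c(B)=\mathrm{Th}(M)$ for all $B\in\mathfrak B$.*
2. *On every ABox that entails $M$, safe or not, all IB-entailed BCQs belong to $\mathrm{Th}(M\cup V)$.*

*Proof.* Let $\mathfrak B$ be as in (1), and let $S_0$ be any safe ABox entailing $M$. Let $X=\{S_1,\dots,S_n\}$ consist of the safe ABoxes other than $S_0$ that entail $M$ and are contained in $\mathrm{cl}(B)$ for some $B\in\mathfrak B$.

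The guard $B_k$ of $S_k$ is obtained from $V$ by threading $z_k(R,s,t)$ through each role atom, where $R(s,t)$ is the corresponding atom of $M$. Let $p_k$ be the conjunction of these zigzags and the concept atoms of $V$.

Both $M$ and $B_k$ entail $p_k$, which gives (L1). By Lemma 3, a subset of $\mathrm{cl}(B_k)$ that entails $p_k$ entails $V$ and is unsafe, which gives (L2). The same lemma shows that $B_k$ entails neither $M$ nor any $p_j$ with $j<k$. So $X$ is a lock, and Lemma 2 with $v=M$ gives an optimal $c$ with $M\in c(S_0)=c(B)$ for all $B\in\mathfrak B$.

Taking $S_0=M$ proves (1), by Lemma 1, and hence (2) for unsafe ABoxes. For a safe ABox $A$, take $S_0=A$ and $\mathfrak B=\{M\cup V\}$. Here $M\cup V$ is an ABox because it maps to $V$. ∎

**Example 2.** Let $\mathcal T=\{\exists\mathsf{treats}\sqsubseteq\mathsf{Doctor},\ \exists\mathsf{has}^-\sqsubseteq\mathsf{Disease}\}$, and let $\mathcal P$ deny $\mathsf{treats}(x,y)\wedge\mathsf{has}(y,z)$. Suppose that $A$ contains $\mathsf{treats}(a,b)$ and $\mathsf{has}(d,e)$ for four distinct constants. These two atoms are a safe scattering of a violation on fresh constants. So no query that is IB-entailed on $A$ mentions a fifth individual, whatever else $A$ contains. ∎

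## 5 Query answering with trivial TBoxes

Throughout this section, **$\mathcal P$ contains no constants and $\mathcal T$ is trivial**, meaning that it consists of tautologies that only fix the signature. Then $\mathrm{cl}(A)=A$, and entailment is the existence of a homomorphism.

We write $\mathrm{pred}(\cdot)$ for the set of predicates occurring in an expression. For a set $\Gamma$ of predicates, $L_\Gamma(f)$ is the set of all atoms over $\Gamma$ whose only constant is $f$. For $\Gamma\neq\emptyset$, $g_\Gamma$ is the constant-free BCQ that has one atom for each predicate in $\Gamma$ and repeats no variable. Thus $A\models g_\Gamma$ iff $\Gamma\subseteq\mathrm{pred}(A)$. We abbreviate $g_{\mathrm{pred}(\delta)}$ to $g_\delta$. If $\Gamma\supseteq\mathrm{pred}(\delta)$, then $L_\Gamma(f)$ is unsafe.

**Definition 4.** A denial $\delta$ is *present* in $A$ if $A\models g_\delta$. An ABox is *clean* if no denial is present in it. A denial $\delta$ is *loose* if $g_\delta$ is safe.

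Clean ABoxes are safe. The maximal clean subsets of $A$ are its restrictions to the maximal subsets of $\mathrm{pred}(A)$ that include no $\mathrm{pred}(\delta)$.

**Lemma 4.** *Let $c$ be optimal. For every $A$, either $c(A)$ contains $g_\delta$ for some loose $\delta$ present in $A$, or $c(A)=\mathrm{Th}(C)$ for a maximal clean subset $C$ of $A$. In particular, $c(C)=\mathrm{Th}(C)$ for every clean $C$.*

*Proof.* If $g_\delta\in c(A)$, then $\delta$ is loose and present in $A$. Suppose that $c(A)$ contains no $g_\delta$. By Lemma 1, the set of predicates occurring in $c(A)$ includes no $\mathrm{pred}(\delta)$. Hence $c(A)\subseteq\mathrm{Th}(C_A)$ for some maximal clean $C_A\subseteq A$.

Change the value of every such $A$ to $\mathrm{Th}(C_A)$. Each class is changed entirely or not at all, and every clean $C$ receives $\mathrm{Th}(C)$. So $C_A$ now covers $A$. The result is an IB censor above $c$, and therefore equals $c$. ∎

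The next lemma gives two ways of locking ABoxes that are not clean. The second does not depend on roles.

**Lemma 5.** *Let $S_0$ be a safe ABox, $B$ an unsafe ABox, and $v$ a BCQ entailed by both. Let $X_0$ be the set of safe subsets of $B$, other than $S_0$, that entail $v$, and suppose that none of them is clean. Then some optimal $c$ satisfies $c(S_0)=c(B)$, provided that $X_0$ is empty or one of the following holds.*

- *(C1) Some atom $R(s,t)$ with $s\ne t$ belongs to all members of $X_0$, and $v$ contains this atom or mentions a constant other than $s$ and $t$.*
- *(C2) For some predicate $Z$, the query $v$ has a $Z$-atom containing a constant, and there is an injective map assigning to each $S\in X_0$ a set $\mathrm{tag}(S)\subseteq S$ without $Z$-atoms.*

*Proof.* By Lemma 2, it suffices to find a lock $X\supseteq X_0$ with $S_0\notin X$ in which no guard entails $v$. If $X_0$ is empty, take the empty lock. Below, new constants are chosen outside $S_0$, $B$ and $v$.

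*Under (C1).* Let $X=X_0=\{S_1,\dots,S_n\}$ and $\Gamma_k=\mathrm{pred}(S_k)$. The guard $B_k$ is $L_{\Gamma_k}(f)$, for a new $f$, with $z_k(R,s,t)$ threaded through $R(f,f)$. Put $p_k=z_k(R,s,t)\wedge g_{\Gamma_k}$. Then (L1) holds.

A subset of $B_k$ that entails $p_k$ contains $R(f,f)$, by Lemma 3, and the only atom of each other predicate in $\Gamma_k$. So it contains $L_{\Gamma_k}(f)$ and is unsafe, which gives (L2). Lemma 3 also gives (L3) and $B_k\not\models R(s,t)$. Since $s$ and $t$ are the only old constants in $B_k$, no guard entails $v$.

*Under (C2).* We grow a forest whose nodes are safe ABoxes $S$, each with a set $\mathrm{tag}(S)\subseteq S$. The roots are the members of $X_0$. All nodes of a tree have the same set $\Gamma$ of predicates. Each $L_\Gamma(f)$ is unsafe because the root is not clean. For every node we put
$$p_S=\mathrm{tag}(S)\wedge g_\Gamma .$$

A node is *ordinary* or *final*. The tag of an ordinary node omits some predicate of $\Gamma$. Roots are ordinary, as their tags omit $Z$.

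Given an ordinary node $S$, let $\Delta=\mathrm{pred}(\mathrm{tag}(S))$, take a new constant $f_S$, and put
$$B_S=\mathrm{tag}(S)\cup L_\Gamma(f_S).$$
The subsets of $B_S$ that entail $p_S$ are the sets
$$S_\Lambda=\mathrm{tag}(S)\cup L_{\Gamma\setminus\Delta}(f_S)\cup L_\Lambda(f_S),\qquad\Lambda\subseteq\Delta .$$
The safe ones become the children of $S$. They all have $\Lambda\neq\Delta$, because $S_\Delta=B_S$.

- A child with $\Lambda\ne\emptyset$ is ordinary and has tag $L_\Lambda(f_S)$.
- A child with $\Lambda=\emptyset$ is final. Its tag is $L_{\Gamma\setminus\Delta}(f_S)$, its guard is $L_\Gamma(f_S)$, and it has no children. No safe subset of this guard entails $g_\Gamma$.

Along ordinary nodes, the number of predicates in the tag strictly decreases, so the forest is finite. The newest constant in a child identifies its parent, so the nodes are distinct ABoxes, and none is $S_0$. Let $X$ be the set of nodes. Conditions (L1) and (L2) hold by construction.

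For (L3), suppose that $S\ne S'$, $\mathrm{tag}(S')\subseteq B_S$ and $\mathrm{tag}(S)\subseteq B_{S'}$. If both nodes are roots, their tags contain no new constants and hence are equal, contradicting injectivity. So assume that $S'$ has a parent $Q$. Its tag is a nonempty set of atoms on $f_Q$, and $f_Q$ occurs only in the guards of $Q$ and of its children. This leaves three cases.

- $S=Q$. Then $\mathrm{tag}(S)$ is nonempty, because $S$ has a child. Its constants do not occur in $B_{S'}$, a contradiction.
- $S$ and $S'$ are ordinary siblings. In the guard of each, the atoms on $f_Q$ are exactly its tag. So the tags coincide and $S=S'$, a contradiction.
- $S$ and $S'$ are siblings and one is final. Its tag is nonempty and uses no predicate of $\mathrm{tag}(Q)$, so it is not contained in the guard of the other, a contradiction.

Finally, every atom of a guard that contains an old constant lies in the tag of a root, and so is not a $Z$-atom. Hence no guard entails $v$. ∎

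We can now determine IB-entailment.

**Theorem 3.** *Let $\mathcal T$ be trivial, $\mathcal P$ constant-free, $A$ an ABox, and $q$ a BCQ.*

1. *If $A$ is safe, then $q$ is IB-entailed on $A$ iff $A\models q$ and $g_\delta\wedge b_{\delta'}\models q$ for every $\delta$ present in $A$ and every $\delta'\in\mathcal P$.*
2. *If $A$ is unsafe, then $q$ is IB-entailed on $A$ iff all of the following hold:*
   - *(i) $\{\alpha\}$ is safe for some $\alpha\in A$;*
   - *(ii) $C\models q$ for every nonempty maximal clean subset $C$ of $A$;*
   - *(iii) $g_\delta\models q$ for every loose $\delta$ present in $A$.*

*Proof.* We call a role atom $R(e,e)$ a *loop*. For a loop $\alpha=R(e,e)$ put $\hat\alpha=\exists y.R(e,y)$, and for a concept atom put $\hat\alpha=\alpha$.

**Part 1, (⇐).** Suppose that $A\models q$ but $q\notin c(A)$ for an optimal $c$. By Lemma 1(2), $A$ is the only safe member of its class. By Lemma 1(1), the class contains some $B\not\models q$. This $B$ is unsafe, say $B\models b_{\delta'}$.

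If $c(A)$ were $\mathrm{Th}(C)$ for a clean $C$, then $C$ would be in the class by Lemma 4. This would give $C=A$ and $q\in c(A)$. So, by Lemma 4, $c(A)$ contains $g_\delta$ for some $\delta$ present in $A$. Then $B\models g_\delta\wedge b_{\delta'}$, and therefore $g_\delta\wedge b_{\delta'}\not\models q$.

**Part 1, (⇒).** Clearly $A\models q$ is necessary. Suppose that $A\models q$, that $\delta$ is present in $A$, and that $g_\delta\wedge b_{\delta'}\not\models q$. Put $\Gamma=\mathrm{pred}(\delta)$. We apply Lemma 5 with $S_0=A$ and an unsafe $B\not\models q$, which shows that $q$ is not IB-entailed. In each case $v$ includes $g_\delta$, so no member of $X_0$ is clean.

If $q$ has a constant or a predicate outside $\Gamma$, take $v=g_\delta$ and $B=L_\Gamma(f)$ for a fresh $f$. Then $X_0=\emptyset$. Otherwise $q$ is constant-free and over $\Gamma$, and there are three cases.

*Case 1: $A$ contains $R(s,t)$ with $R\in\Gamma$ and $s\ne t$.* Let $v=g_\delta\wedge R(s,t)$, and obtain $B$ by freezing $v\wedge b_{\delta'}$. Treating constants as variables, $B$ maps to $g_\delta\wedge b_{\delta'}$, so $B\not\models q$. Condition (C1) holds.

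*Case 2: Case 1 fails, but $\Gamma$ contains a role $R$.* Then $A$ contains a loop $R(s,s)$. Since $A$ is safe, $L_\Gamma(s)\not\subseteq A$. So for some predicate in $\Gamma$, the ABox $A$ has a concept atom or loop $\alpha$ on a constant $e\ne s$. Let $v=g_\delta\wedge\exists y.R(s,y)\wedge\hat\alpha$, and obtain $B$ by freezing $v\wedge b_{\delta'}$. As before, $B\not\models q$. The only atom of $B$ containing $s$ is $R(s,t)$, with $t$ fresh, so it belongs to all members of $X_0$. Since $v$ mentions $e$, (C1) holds.

*Case 3: $\Gamma$ contains only concepts.* Some connected component $\exists x.Z_1(x)\wedge\dots\wedge Z_m(x)$ of $q$ is not entailed by $g_\delta\wedge b_{\delta'}$. Here the $Z_i\in\Gamma$ are distinct, and $m\ge2$. Let $e_1$ be a constant that satisfies all the $Z_i$ in $A$, and let $e_2,\dots,e_m$ be fresh.

Let $B$ consist of all atoms of the signature over $e_1,\dots,e_m$, except $Z_1(e_1),\dots,Z_m(e_m)$. Then $B\not\models q$. Each variable of $b_{\delta'}$ lacks some $Z_i$, and sending it to $e_i$ maps $b_{\delta'}$ into $B$. So $B$ is unsafe. Put
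$$v=g_\delta\wedge Z_2(e_1)\wedge\dots\wedge Z_m(e_1).$$
For $S\in X_0$, obtain $\mathrm{tag}(S)$ by deleting all $Z_2$-atoms, and also deleting $Z_j(e_1)$ for each $j\ge3$ with $Z_2(e_j)\notin S$. Every $S\in X_0$ contains $Z_2(e_1),\dots,Z_m(e_1)$ and omits $Z_2(e_2)$, so $S$ can be recovered from its tag. Thus (C2) holds with $Z=Z_2$.

**Part 2, (⇐).** Assume (i)–(iii), and let $c$ be optimal. By Lemmas 1 and 4, $q\in c(A)$ unless $c(A)=\emptyset$.

Take $\alpha$ as in (i). If $c(\{\alpha\})$ were empty, the empty ABox would be a second cover of $\{\alpha\}$, contradicting Lemma 1(2). So $\emptyset\ne c(\{\alpha\})\subseteq\mathrm{Th}(A)$. As $A$ is unsafe, it has a cover other than itself, and Lemma 1(2) gives $c(A)\neq\emptyset$.

**Part 2, (⇒).** If (i) fails, the only repair of $A$ is empty, and a repair censor omits $q$. In the remaining cases we apply Lemma 5 with $B=A$ and a safe $S_0\not\models q$.

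If (ii) fails for $C$, take $S_0=v=C$. The members of $X_0$ strictly contain $C$, so they are not clean. By maximality, $A\setminus C$ uses no predicate of $C$. Hence (C2) holds with $\mathrm{tag}(S)=S\setminus C$ and any $Z\in\mathrm{pred}(C)$.

Suppose that (iii) fails for $\delta$, and put $\Gamma=\mathrm{pred}(\delta)$. We choose $v$ as a conjunction of $g_\delta$ and further atoms over $\Gamma$, with no term occurring twice, such that $A\models v$ and $v\not\models q$. Treating constants as variables, such a $v$ maps to $g_\delta$. So it is safe, and it entails no constant-free BCQ that $g_\delta$ does not entail. We obtain $S_0$ by freezing $v$, avoiding the constants of $q$. No member of $X_0$ is clean.

*Case 1: there is $Z\in\Gamma$ such that $q$ is constant-free or has a constant in an atom that is not a $Z$-atom.* Then $v\not\models q$ whenever the constants of $v$ occur only in $Z$-atoms.

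- If $A$ contains $Z(s,t)$ with $s\ne t$, take $v=g_\delta\wedge Z(s,t)$ and use (C1).
- Otherwise, conjoin $g_\delta$ with $\hat\alpha$ for all $Z$-atoms $\alpha$ of $A$. Every member of $X_0$ contains all these $\alpha$. Deleting them gives the tags for (C2).

*Case 2: there is no such $Z$.* Then $\Gamma$ is a singleton $\{R\}$, and $q$ has a constant $e$ in an $R$-atom. Since $\delta$ is loose, $R$ is a role. No safe ABox contains an $R$-loop. By symmetry, assume that $e$ occurs as a first argument.

- If $A$ contains $R(s,t)$ with $s\notin\{t,e\}$, take $v=g_\delta\wedge R(s,t)$. It does not entail $q$, and (C1) holds.
- Otherwise, the $R$-atoms of $A$ other than loops are $R(e,t_1),\dots,R(e,t_n)$. Take $v=g_\delta\wedge\bigwedge_i\exists x.R(x,t_i)$, which does not mention $e$. If $n=0$, then $X_0=\emptyset$. If $n>0$, the $R$-atoms of every member of $X_0$ are exactly these $n$ atoms, and deleting them gives the tags for (C2). ∎

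**Corollary 1.** *For trivial TBoxes and constant-free policies, IB-entailment is effectively first-order rewritable, and hence in $\mathrm{AC}^0$ in data complexity.*

*Proof.* The set $\mathrm{pred}(A)$ has finitely many possible values, each defined by a first-order sentence. It determines the present denials and the predicate sets of the maximal clean subsets. The restriction of $A$ to $\Delta$ entails $q$ iff $\mathrm{pred}(q)\subseteq\Delta$ and $A\models q$. Safety of $A$ is the negation of a union of BCQs. Safety of an atom depends only on its predicate and on whether it is a loop. The remaining tests in Theorem 3 are homomorphism tests that do not involve $A$. ∎

The problem is tractable because so few answers survive.

**Corollary 2.** *Let $\mathcal T$ be trivial and $\mathcal P$ constant-free.*

1. *If a loose denial is present in $A$, no BCQ containing a constant is IB-entailed on $A$. If, in addition, $A$ is unsafe and has a nonempty clean subset, no BCQ at all is IB-entailed on $A$.*
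2. *The optimal IB censors are the repair censors iff $\mathcal P$ is equivalent to a constant-free policy in which no denial body repeats a variable.*

*Proof.* (1) The first statement is immediate from Theorem 3. For the second, choose a denial $\delta$ with $\mathrm{pred}(\delta)$ minimal among those included in the predicates of the given loose denial. Then $\delta$ is loose and present. If $q$ is IB-entailed, then $g_\delta\models q$, so $q$ has a predicate $Z\in\mathrm{pred}(\delta)$. The restriction of $A$ to $\mathrm{pred}(\delta)\setminus\{Z\}$ is clean. A maximal clean subset extending it is nonempty and omits $Z$, contradicting (ii).

(2) The condition says that no denial is loose. Indeed, if none is loose, the bodies $b_\delta$ can be replaced by the $g_\delta$. Conversely, if $b_\delta$ entails a constant-free BCQ without repeated variables, then so does $g_\delta$.

If $\delta$ is loose, the safe BCQ $g_\delta$ is entailed by $L_{\mathrm{pred}(\delta)}(f)$ but by none of its repairs. If no denial is loose and $A$ entails a safe $p$, the restriction of $A$ to $\mathrm{pred}(p)$ is clean and entails $p$. Now apply Theorem 1(3). ∎

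Let $\sigma(A)$ be the set of BCQs that are IB-entailed on $A$. Cima et al. [2020] call *quasi-optimal* a maximal IB censor $c$ with $c\le\sigma$, and propose it as an approximation of IB-entailment. In the present setting, the approximation is exact.

**Corollary 3.** *For trivial TBoxes and constant-free policies, $\sigma$ is an IB censor. It is therefore the unique quasi-optimal IB censor.*

*Proof.* A safe ABox covers itself, and the empty ABox covers every $A$ with $\sigma(A)=\emptyset$. So let $A$ be unsafe with $\sigma(A)\ne\emptyset$. By Theorem 3, it has a safe atom $\alpha$.

If no loose denial is present in $A$, then $\{\alpha\}$ is clean and $\sigma(A)=\bigcap_C\mathrm{Th}(C)$, where $C$ ranges over the maximal clean subsets. These are restrictions to sets of predicates, so $\sigma(A)=\mathrm{Th}(\bigcap_C C)=\sigma(\bigcap_C C)$.

Otherwise, $A$ has no nonempty clean subset, by Corollary 2. So $\alpha=R(s,t)$ with $s\neq t$, and some loose denial has $R$ as its only predicate. Since $\sigma(A)\ne\emptyset$, condition (iii) forces $R$ to occur in every loose denial present in $A$. By Theorem 3, both $\sigma(A)$ and $\sigma(\{\alpha\})$ are the set of consequences of $\exists x,y.R(x,y)$. ∎

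## 6 Query answering with concept inclusions

Corollary 1 does not extend to all of $\textit{DL-Lite}_{\mathcal R}$. By Lemma 1(2), safe ABoxes that are not answered in full need pairwise different values. With a TBox, a repair can have more equivalent ABoxes than there are values to give them.

**Theorem 4.** *There are a TBox with two nontrivial concept inclusions, a constant-free policy and a ground atom $q$ such that IB-entailment of $q$ is not in $\mathrm{AC}^0$, even on ABoxes with a single repair.*

*Proof.* Let $\mathcal T$ consist of $H\sqsubseteq H'$, $H'\sqsubseteq H$, and tautologies for the concepts $D,E,F,U$. Let $\mathcal P$ deny $E(x)\wedge F(x)$ and $U(x)$, and let $q=D(d)$. Using distinct constants, put
$$A=\{E(a),F(b),U(u),D(d)\}\cup Y,\qquad Y=\{H(h_1),\dots,H(h_n),D(d_1),\dots,D(d_m)\}.$$
The only repair of $A$ is $W=\mathrm{cl}(A)\setminus\{U(u)\}$.

*If $3^n>2^{n+m+7}$, then $q$ is IB-entailed.* Every member of $\mathrm{Th}(W)$ is equivalent to a conjunction of some of the following $n+m+7$ queries: the atoms of $A\setminus\{U(u)\}$, and $\exists x.Z(x)$ for $Z\in\{D,E,F,H\}$. By Lemma 1(1), an optimal $c$ takes at most $2^{n+m+7}$ values contained in $\mathrm{Th}(W)$.

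There are $3^n$ ABoxes equivalent to $W$, all safe, so two of them share a value. By Lemma 1(2), that value is $\mathrm{Th}(W)$. No safe BCQ mentions $U$, so $c(A)\subseteq\mathrm{Th}(W)$. Lemma 1(2) then gives $c(A)=\mathrm{Th}(W)$, which contains $q$.

*If $2\cdot3^n\le2^{n+m}$, then $q$ is not IB-entailed.* Take $S_0=v=A\setminus\{U(u),D(d)\}$. Let $X$ be the set of the other safe subsets of $\mathrm{cl}(A)$ that entail $v$. As $|X|<2\cdot 3^n$, its members can be given distinct subsets $Y_S\subseteq Y$. For a fresh $f$, put
$$B_S=Y_S\cup\{E(f),F(f)\},\qquad p_S=Y_S\wedge\exists x.E(x)\wedge\exists y.F(y).$$
No safe subset of $\mathrm{cl}(B_S)$ entails $p_S$, and $B_S\models p_{S'}$ iff $Y_{S'}\subseteq Y_S$. So this is a lock, and no guard entails $v$. Lemma 2 gives an optimal $c$ with $c(A)=c(S_0)$, which omits $q$.

Let $\theta=n\log_2(3/2)$. We have shown that $q$ is IB-entailed if $m<\theta-7$, and is not if $m\ge\theta+1$. Given $N\geq1$ input bits, put $\ell=\lceil N/2\rceil$. Since $\log_2(3/2)<1$, there is $n=O(N)$ with $9\ell-2<\theta\le9\ell-1$. Let each input bit that equals 1 contribute nine atoms $D(d_j)$. Then $q$ is IB-entailed iff fewer than $\ell$ bits equal 1. This is a projection reduction from the complement of majority, which is not in $\mathrm{AC}^0$ [Furst et al., 1984]. ∎

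## 7 Conclusions

An optimal IB censor may withhold answers on data that contain no secret, and for this reason optimal IB censors differ from repair censors. For trivial TBoxes and constant-free policies, we have determined exactly what they all disclose and shown that it is first-order rewritable. For $\textit{DL-Lite}_{\mathcal R}$, we have shown that a safe scattering of a single violation involving a role limits the guaranteed answers to the consequences of a fixed set of assertions.

These results suggest making transparency an explicit requirement on IB censors. By Theorem 1, this recovers the repair semantics intended by Cima et al. [2020]. The price is losing the safe consequences that no repair entails.

We have not determined the data complexity of IB-entailment for arbitrary $\textit{DL-Lite}_{\mathcal R}$ TBoxes, or for policies with constants. The published proof of coNP-completeness relies on the correspondence refuted here, so both its upper and its lower bound are open under Definition 1.
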